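# The Price of Growing Discrete Tree Flows One Tree at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Discrete Tree Flow models $d$ features with $k$ categories by a composition of tree-structured permutations and an independent base distribution. Elkady, Lim and Inouye (2022) showed that these compositions are universal and that a sorting algorithm fits any given tree optimally. We determine the worst-case loss from adding the trees one at a time.

A single fully grown tree, with arbitrary splits, has negative log-likelihood (NLL) at most $d\,\Phi_k(H/d)$ on a training distribution of entropy $H$, for an explicit function $\Phi_k$. We show that this bound is tight up to $o(d)$ for every procedure that starts from the identity and adds trees without increasing the NLL. This holds for all splitting rules, depths and numbers of trees, even on distributions that two trees fit with vanishing error. For binary data, the resulting approximation ratio is $(\tfrac12+o(1))\log_2 d$, and the worst-case additive loss is asymptotically $\log_2(5/4)$ bits per feature.

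The obstruction comes from permuting features separately. If a step may jointly permute $b$ features given the others, the loss per feature at every local minimum decays polynomially in $b$. For binary data it cannot decay faster than polynomially.

## 1 Introduction

A discrete flow assigns a configuration $x$ the probability $Q(\sigma(x))$, where $\sigma$ is a permutation and $Q$ is a simple distribution. When $Q$ is independent, maximum likelihood asks for the permutation that minimizes the sum of the marginal entropies. There are $k^d!$ candidates, so practical methods assemble $\sigma$ from simple layers. Three lines of earlier work bear on how well this can be done.

**Building a flow from layers:** Tran et al. (2019) train coupling and autoregressive layers with approximate gradients. Lindt and Hoogeboom (2021) fit one coupling layer at a time. Elkady et al. (2022) introduce tree-structured permutations (TSPs) and compose them into Discrete Tree Flows (DTFs). They choose a tree by a splitting rule and then compute its optimal node permutations. They give no guarantee for the flow as a whole, and they suggest richer splits as a direction for improvement.

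**Optimizing over all permutations:** This is the minimum entropy coding problem of Barlow et al. (1989). Painsky et al. (2016) prove that an optimal binary arrangement is monotone in each coordinate. Painsky et al. (2017) give a distribution on which even the best permutation loses $\Theta(d)$ bits relative to the entropy. That is a limit of the model. Our lower bounds concern training, on distributions that the model can fit.

**Searching over blocks of features:** Painsky et al. (2018) repeatedly partition the features into blocks and optimize each block separately. They show that the objective converges, without a worst-case bound on the quality of the limit.

These results leave the following question: **How close to the optimal likelihood can a flow trained one tree at a time be guaranteed to come, and can better trees improve that guarantee?**

Our contributions are as follows (see also Table 1).

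- We bound the NLL of the two-pass algorithm of Elkady et al. on every tree. For a fully grown tree, the bound depends only on $d$, $k$ and the entropy of the training distribution (Theorem 1).
- We construct distributions that attain this bound asymptotically, for every alphabet size and entropy rate. Layerwise descent makes no progress on them, although two trees fit them almost exactly (Theorem 2). A binary version has an exact representation of polynomial size and survives sampling (Theorem 3).
- We show that conditional permutations of $b$ features reduce the worst-case loss at a local minimum to $d\,b^{-\Omega(1)}$ for every fixed $k$. For $k=2$ the loss is $d\,b^{-\Theta(1)}$ (Theorem 4).

**Table 1.** Worst-case excess NLL over the best permutation, when no single step improves the fit. Here $k$ and $b$ are fixed, $d\to\infty$, and $\gamma_k$ is defined in Section 3.

| Allowed step | Worst-case excess | Where |
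|---|---|---|
| One TSP of any depth | $(\gamma_k+o(1))\,d$ | Theorems 1, 2 |
| Permute $b$ features, ignoring the rest ($k=2$) | $(1-o(1))\,d$ | Section 5 |
| Permute $b\ge2$ features, given the rest | $O_k(d\,b^{-1/6}\log^{3/2}b)$, and $\Omega(d\,b^{-6})$ for $k=2$ | Theorem 4 |

## 2 Model: Layerwise Training of Discrete Tree Flows

**Notation.** Let $[k]=\{0,\dots,k-1\}$ with $k\ge 2$. Logarithms have base 2, $h$ is the binary entropy function, and TV is total variation distance. Let $X\sim P$, where $P$ is a population or empirical distribution on $[k]^d$, and let $\sigma P$ be the law of $\sigma(X)$. Define

$$L(P)=\sum_{j=1}^d H(X_j),\qquad \mathrm{OPT}(P)=\min_\sigma L(\sigma P)\ \ge\ H(P),$$

where the minimum is over all permutations of $[k]^d$. We also apply $L$ and $\mathrm{OPT}$ to random vectors. With the best independent base, the flow $\sigma$ has NLL $L(\sigma P)$ and KL error $L(\sigma P)-H(P)$. A permutation is *independent* if it has the form $x\mapsto(\pi_1(x_1),\dots,\pi_d(x_d))$.

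### 2.1 TSPs and the Two-Pass Algorithm

A *tree structure* is a binary tree whose nodes have product domains $\mathcal D(N)=\prod_j\mathcal D_j(N)$, with $[k]^d$ at the root. An internal node selects a feature $s$ and divides $\mathcal D_s(N)$ between its children. A *TSP* adds to each node an independent permutation of its domain. An input is permuted at each node it visits and then moves to the child whose domain contains it. In particular, a TSP can read some features and then permute each unread feature according to what it has read.

Given a tree structure and $P$, the *two-pass algorithm* returns the TSP $\sigma_{\rm root}$ defined recursively by

$$\sigma_N=\tilde\pi_N\ \text{ at a leaf},\qquad \sigma_N(x)=\tilde\pi_N(\sigma_{N'}(x))\ \text{ otherwise}.$$

Here $N'$ is the child containing $x$, and $\tilde\pi_N$ is an independent permutation of $\mathcal D(N)$ that sorts the marginal masses of every feature (Elkady et al., 2022, Algorithms 3 and 4, Lemma 5). By their Theorem 3, this TSP minimizes the NLL among TSPs with an equivalent tree structure. The identity is one of these, so the algorithm never increases the NLL.

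### 2.2 Layerwise Runs

Our lower bounds apply to a wider class of procedures.

**Definition 1 (Line-bijective layer).** A permutation $\sigma$ of $[k]^d$ is *line-bijective* if, for every $j$ and every fixed $x_{-j}$, the map $x_j\mapsto\sigma(x)_j$ is a bijection of $[k]$.

**Definition 2 (Layerwise run).** A *layerwise run* on $P$ is a finite sequence of line-bijective permutations $\sigma_1,\dots,\sigma_t$ such that

$$L(P)\ge L(\sigma_1P)\ge\dots\ge L(\sigma_t\cdots\sigma_1P).$$

Coupling and autoregressive layers that permute each feature separately are line-bijective, whatever their conditioning functions. So are trees.

**Lemma 1.** *Every TSP is line-bijective.*

DTF training is therefore a layerwise run under any splitting rule, including an exhaustive search for the best tree.

## 3 Upper Bound: What One Tree Guarantees

**Definition 3.** Let $\phi(a)=(a+1)\log(a+1)-a\log a$, with $0\log0=0$ and $0^0=1$. For $\rho\ge0$ define

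$$\Phi_k(\rho)=\max\{H(q): q\text{ a distribution on }[k],\ \mathbb E_q\phi\le\rho\},\qquad \gamma_k=\log\sum_{a=0}^{k-1}\frac{a^a}{(a+1)^{a+1}}.$$

The function $\Phi_k$ is concave and nondecreasing. The maximum of $\Phi_k(\rho)-\rho$ over $[0,\log k]$ is $\gamma_k$, attained by $q\propto2^{-\phi}$. For binary data, $\Phi_2(\rho)=h(\rho/2)$ on $[0,1]$ and $\gamma_2=\log(5/4)$. In general $\gamma_k=\log\log k+O(1)$.

**Theorem 1 (Guarantee for the two-pass algorithm).** *Fix $P$ and a tree structure. Let $T$ be the leaf containing $X$, and put $\Lambda=H(T)+\sum_jH(X_j\mid T)$. The TSP $\sigma$ returned by the two-pass algorithm satisfies*

$$L(\sigma P)\le d\,\Phi_k(\Lambda/d).$$

*In particular $L(\sigma P)\le\Lambda+\gamma_kd$, and $L(\sigma P)\le\frac12\Lambda\log d+4$ when $d\ge16$.*

The quantity $\Lambda$ is the NLL obtained by fitting a separate independent distribution at each leaf. Theorem 1 thus bounds the cost of making all leaves share one base distribution. The proof, in Appendix B, tracks $\mathbb E\phi$ as sorted counts are combined up the tree. Its one-variable case is classical in spirit: for bits it is the inequality $h(p)\ge2\min(p,1-p)$ (see Feder and Merhav, 1994).

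Call a tree *fully grown* if each leaf contains at most one point of the support of $P$. Then $\Lambda=H(P)\le\mathrm{OPT}(P)$, however the splits were chosen. Hence, for $d\ge16$,

$$L(\sigma P)\le\min\Big\{\mathrm{OPT}(P)+\gamma_kd,\ \ \tfrac12\,\mathrm{OPT}(P)\log d+4\Big\}.\tag{1}$$

## 4 Lower Bounds: Distributions That Trap Every Run

### 4.1 Monotone Distributions

**Definition 4.** A distribution $P$ is *monotone* if $P(y)\ge P(x)$ whenever $y\le x$ coordinatewise. It is *strictly monotone* if this inequality is strict whenever also $y\ne x$ and $P(x)>0$.

Monotone distributions are the weighted analogue of the fixed points of down-compression in extremal set theory (Frankl, 1987). They are fixed points of training too.

**Lemma 2.** *If $P$ is monotone, no line-bijective permutation decreases $L$. If $P$ is strictly monotone, the composition of any layerwise run agrees with an independent permutation on the support of $P$. The run therefore ends with NLL $L(P)$.*

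For example, give $000,100,010,001$ the probabilities $\frac49,\frac29,\frac29,\frac19$. Every layerwise run stays at about $2.03$ bits. Now flip $x_1$ and $x_2$ when $x_3=1$, and then flip $x_3$ when $x_1=x_2=1$. The first tree raises the NLL to about $2.34$. The second lowers it to the entropy, about $1.84$.

### 4.2 Tightness of Theorem 1

**Theorem 2 (Tightness at every entropy rate).** *Fix $k\ge2$ and $\rho\in[0,\log k]$. For all large $d$ there are a strictly monotone $P$ on $[k]^d$ and TSPs $\sigma_1,\sigma_2$ such that*

$$H(P)=\rho d+o(d),\qquad L(\sigma_2\sigma_1P)=H(P)+o(1),\qquad L(P)=d\,\Phi_k(\rho)+o(d).$$

*Every layerwise run on $P$ therefore ends with NLL $d\,\Phi_k(\rho)+o(d)$.*

Informally, $P$ is a mixture of boxes with a corner at the origin. The boxes have the same side lengths in different orders, and two trees can move them all onto one box. Those trees may be exponentially large. In the next example they are small and the fit is exact.

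**Theorem 3 (Tightness of the ratio).** *For every $\varepsilon\in(0,\frac12)$ there is a constant $C$ such that, for all large $d$, some strictly monotone $P$ on $\{0,1\}^d$ has the following properties.*

1. *Two TSPs with at most $d^C$ nodes each map $P$ exactly to an independent distribution, and $\mathrm{OPT}(P)=H(P)=\Theta(\log d)$.*
2. *$L(P)\ge(\frac12-\varepsilon)\,\mathrm{OPT}(P)\log d$.*
3. *Given $n\ge d^C$ independent samples, with probability at least $1-e^{-d}$, every layerwise run on the empirical distribution has population NLL at least $L(P)$ under every independent base.*

Both proofs are in Appendix C. They show that neither $\gamma_k$ nor $\frac12$ in (1) can be decreased. In the worst case, one fully grown tree with random splits is asymptotically as good as any number of trees, each chosen optimally in turn.

## 5 Algorithm: Permuting Blocks of Features

Elkady et al. show that independent node permutations do not limit what a DTF can express. We now show that relaxing this restriction changes what descent can find.

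**Definition 5 (Block move).** A *$b$-move* selects a set $B$ of at most $b$ features and applies to $x_B$ an arbitrary permutation of $[k]^B$, which may depend on $x_{-B}$. A distribution is *$b$-stationary* if no $b$-move decreases $L$.

A $b$-move is a tree that reads $x_{-B}$ and has joint permutations at its leaves. A 1-stationary distribution is monotone after relabeling categories (Lemma 3 in Appendix D). By Lemma 2 and Theorems 1 and 2, the worst-case excess NLL for $b=1$ is therefore $(\gamma_k+o(1))d$.

**Theorem 4 (Local minima of block moves).**

*(a) For each $k$ there is a constant $C_k$ such that, for $2\le b\le d$, every $b$-stationary $P$ on $[k]^d$ satisfies*

$$L(P)\le\mathrm{OPT}(P)+C_k\,d\,b^{-1/6}\log^{3/2}b.$$

*(b) For each $b\ge2$ and all sufficiently large even $d$, some $b$-stationary $P$ on $\{0,1\}^d$ satisfies*

$$L(P)\ge\mathrm{OPT}(P)+10^{-5}\,d\,b^{-6}.$$

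Part (a) compares a local minimum with the best of all $k^d!$ permutations, and it does not assume that the model fits $P$. The idea is that stationarity forces the rank of a configuration to be at least the product of its ranks within small groups of features. A random collection of groups can then imitate the globally optimal code on a smaller scale. The proofs are in Appendices D and E.

Conditioning on $x_{-B}$ is essential. The uniform distribution on a suitable dual BCH code is $b$-wise uniform and has $\mathrm{OPT}=O(b\log d)$. It has $L=d$, and no unconditional permutation of $b$ features decreases $L$.

## 6 Discussion and Conclusion

We determined the asymptotic worst-case likelihood of layerwise DTF training with unrestricted depth. Better splitting rules, neural split functions and additional trees cannot improve it while each step remains line-bijective and does not increase the NLL. Conditional permutations of blocks do improve it.

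The results have three limitations. First, the upper bounds concern the distribution used for training. A fully grown tree can overfit a sample, and we make no claim about its test error or about the cost of finding block moves. Second, the lower bounds assume an independent base and descent from the identity. They do not cover random initialization, uphill steps or joint training of several layers. Third, Theorem 4 does not determine the exponent of $b$, and its lower bound is proved only for $k=2$.

## A Overview

- **Appendix B** proves Theorem 1.
- **Appendix C** proves Lemmas 1 and 2 and Theorems 2 and 3.
- **Appendix D** proves Theorem 4(a).
- **Appendix E** proves Theorem 4(b).

We use a standard consequence of Fano's inequality. For distributions $p,p'$ on $[k]$,

$$|H(p)-H(p')|\le\omega(\mathrm{TV}(p,p')),\qquad\omega(t)=h(t)+t\log k.\tag{2}$$

The function $\omega$ is concave on $[0,1]$ and increasing on $[0,\frac12]$.

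## B Proof of Theorem 1

Let $\psi(x)=x\log x$, so that $\psi(m)=\sum_{a<m}\phi(a)$ for integers $m\ge0$. For a nonnegative vector $c$, let $|c|$ be its sum, $c^\downarrow$ its decreasing rearrangement, and $n_c(t)=\#\{a:c_a>t\}$. Define

$$F(c)=\sum_{a\ge0}\phi(a)\,c^\downarrow_a=\int_0^\infty\psi(n_c(t))\,dt.$$

The function $J(x,y)=\psi(x+y)-\psi(x)-\psi(y)=(x+y)\,h\big(\frac x{x+y}\big)$ is concave and homogeneous of degree one. Since $\int n_c=|c|$, Jensen's inequality gives, for a concatenation $c\sqcup c'$,

$$F(c\sqcup c')-F(c)-F(c')=\int_0^\infty J(n_c(t),n_{c'}(t))\,dt\le J(|c|,|c'|).\tag{3}$$

A vector with one entry has $F=0$. Applying (3) repeatedly gives

$$F(c)\le\psi(|c|)-\sum_a\psi(c_a)=|c|\,H(c/|c|).\tag{4}$$

Let $c_{N,j}$ be the sorted vector of marginal masses of feature $j$, after $\sigma_N$ is applied to the restriction of $P$ to $\mathcal D(N)$. At a leaf, this is a rearrangement of the original masses. At an internal node with split feature $s$ there are two cases.

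- If $j\ne s$, the children have the same domain for feature $j$. Then $c_{N,j}$ is the sum of their sorted vectors, and $F$ is additive on this sum.
- If $j=s$, then $c_{N,j}$ is a rearrangement of their concatenation, and (3) applies.

Sum over all nodes and features. By (4), the leaves contribute at most $\sum_jH(X_j\mid T)$. The terms $J$ from the internal nodes telescope to $H(T)$. Thus $\sum_jF(c_{{\rm root},j})\le\Lambda$. By the definition, concavity and monotonicity of $\Phi_k$,

$$L(\sigma P)=\sum_jH(c_{{\rm root},j})\le\sum_j\Phi_k\big(F(c_{{\rm root},j})\big)\le d\,\Phi_k(\Lambda/d).$$

For every $\lambda\ge0$, Gibbs' inequality gives $\Phi_k(\rho)\le\lambda\rho+\log\sum_{a<k}2^{-\lambda\phi(a)}$. Taking $\lambda=1$ yields the bound $\Lambda+\gamma_kd$.

For $d\ge16$ take $\lambda=\frac12\log d\ge2$. When $a\ge1$ we have $\phi(a)=\log(a+1)+a\log(1+1/a)\ge\log(2a+2)$. Hence

$$\sum_{a\ge1}2^{-\lambda\phi(a)}\le4^{-\lambda}\sum_{m\ge2}(2/m)^2<2.6/d.$$

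Since $d\log(1+2.6/d)<4$, the last bound follows. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 1

A *$j$-line* of a product set is a subset obtained by fixing every feature except $j$. We claim that on each $j$-line of $\mathcal D(N)$, the $j$-th output of the subtree at $N$ is a bijection onto $\mathcal D_j(N)$. We use induction from the leaves.

The permutation at $N$ maps each $j$-line bijectively onto a $j$-line, which settles the leaves. If $N$ splits on $s\ne j$, the whole line enters one child, whose domain for feature $j$ is $\mathcal D_j(N)$. If $s=j$, the line divides into one line of each child. By induction, the $j$-th output maps these bijectively onto the two parts of $\mathcal D_j(N)$. ∎

### C.2 Proof of Lemma 2

Let $P$ be monotone, so its marginals $p_j$ are nonincreasing. Let $\sigma$ be line-bijective. After composing $\sigma$ with an independent permutation, we may assume that the marginals $q_j$ of $\sigma P$ are also nonincreasing.

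Fix $j$ and $m\le k$. On each $j$-line, exactly $m$ points have $\sigma(x)_j<m$. Their total mass is at most that of the $m$ points with $x_j<m$. Summing over lines shows that $p_j$ majorizes $q_j$. Entropy is strictly Schur-concave, so $H(q_j)\ge H(p_j)$, with equality only if $q_j=p_j$. This proves the first claim.

Suppose now that $P$ is strictly monotone and $L(\sigma P)\le L(P)$. Then the comparison of masses is an equality for every $j$, every $m$ and every line. Take $x$ with $P(x)>0$ and $x_j=a$. On its $j$-line, the set of the $m$ heaviest points is unique for each $m\le a+1$. Using $m=a$ and $m=a+1$ gives $\sigma(x)_j=a$.

The original $\sigma$ therefore agrees on the support with an independent permutation $\pi$. If $\sigma'$ is the next layer, then $\sigma'\pi$ is line-bijective and the same argument applies to it. Induction completes the proof. ∎

### C.3 Proof of Theorem 2

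**The target marginal.** Let $q$ attain $\Phi_k(\rho)$. Since $\phi$ is increasing, we may take $q$ nonincreasing. The uniform distribution on $[m]$ has $\mathbb E\phi=\log m$. Mixing $q$ with the uniform distribution on $[k]$ does not decrease its entropy, so we may also assume $\mathbb E_q\phi=\rho$. Write

$$q=\sum_{m=1}^k\alpha_m\,\mathrm{Unif}[m],\qquad\alpha_m\ge0,\qquad\sum_m\alpha_m\log m=\rho.$$

**The distribution.** Let $D=2^r$ be the largest power of two not exceeding $d^{1/3}$. Divide the features into:

- a *header* of $r$ features and a *buffer* of $D$ features;
- a group $W_v$ of $D$ features for each $v\in\{0,1\}^r$;
- a group $G_v$ of $\ell=\lfloor(d-r-D-D^2)/D\rfloor$ features for each $v\in\{0,1\}^r$.

Any remaining features are always zero. Note that $D\ell=d-o(d)$. Choose $m_v\in\{1,\dots,k\}$ so that the fraction of $v$ with $m_v=m$ tends to $\alpha_m$.

To sample $X$, draw $U\in\{0,1\}^r$ and $Y\in\{0,1\}^D$ uniformly and independently. Set $W_U=Y$. Given $(U,Y)$, draw the groups $G_v$ independently and uniformly from $[m_{v\oplus U}]^\ell$. Set all other features to zero.

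The law $P$ of $X$ is a mixture of uniform distributions on down-closed boxes, so it is monotone. Each feature in a group $G_v$ has law $D^{-1}\sum_{v'}\mathrm{Unif}[m_{v'}]$, which tends to $q$. Hence $L(P)=d\,\Phi_k(\rho)+o(d)$.

Put

$$H_0=H(X,U)=r+D+\ell\sum_v\log m_v=\rho d+o(d).$$

Unless $Y=0$, the value of $X$ determines $U$. Thus $H_0-r2^{-D}\le H(P)\le H_0$.

**The two trees.** Call $(v,v')$ a *$u$-pair* if $v'=v\oplus u$ and $m_v>m_{v'}$. For fixed $u$ these pairs are disjoint. Arithmetic below is entrywise, and an update modulo $m$ leaves values outside $[m]$ fixed.

The tree $\sigma_1$ reads all groups $W_v$. It acts only if exactly one of them, $W_u$, is nonzero. It then adds $u$ to the header and $W_u$ to the buffer, modulo $k$. For each $u$-pair it reads $G_{v'}$ and sets

$$G_v\leftarrow G_v+G_{v'}\pmod{m_v}.$$

The tree $\sigma_2$ reads the header $u$ and the buffer $y$. It acts only if $u\in\{0,1\}^r$. It then subtracts $y$ from $W_u$, modulo $k$. For each $u$-pair it reads $G_v$ and sets

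$$G_{v'}\leftarrow G_v-G_{v'}\pmod{m_v}.$$

Each map permutes only unread features, separately, so both are TSPs.

Condition on $U=u$ and on any value $Y\ne0$. A $u$-pair initially holds $(A,A')$, uniform on $[m_{v'}]^\ell\times[m_v]^\ell$. It finally holds $(A+A'\bmod m_v,\ A)$, which is uniform on $[m_v]^\ell\times[m_{v'}]^\ell$. A group in no $u$-pair is already uniform on $[m_v]^\ell$. The header and buffer end as $(U,Y)$, and every $W_v$ ends as zero.

Therefore $\sigma_2\sigma_1P$ is within TV distance $2^{-D}$ of an independent distribution of entropy $H_0$. By (2),

$$L(\sigma_2\sigma_1P)\le H_0+d\,\omega(2^{-D})=H(P)+o(1).$$

**Strictness.** Multiply $P(x)$ by $(1-\eta)^{\sum_jx_j}$ and renormalize. The result is strictly monotone for every $\eta\in(0,1)$. By continuity, a small enough $\eta$ changes each of the three quantities in the theorem by at most $1/d$. Lemma 2 gives the final assertion. ∎

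### C.4 Proof of Theorem 3

Choose $\theta\in[\frac13,\frac12)$ and a positive integer $c$ with $\theta c/(c+1)>\frac12-\varepsilon$. Put $s=cr$, where $r$ is the largest integer with $r+s+2^r(s+1)\le d$. Then $r=(1-o(1))\log d$.

Use a header of $r$ bits and a buffer of $s$ bits. For each $v\in\{0,1\}^r$, use a group $W_v$ of $s$ bits and a flag bit $f_v$. Draw $U\in\{0,1\}^r$ and $Y\in\{0,1\}^s$ with independent Bernoulli$(\theta)$ entries. If $Y\ne0$, set $W_U=Y$. If $Y=0$ and $U\ne0$, set $f_U=1$. All other bits of $X$ are zero. The map $(U,Y)\mapsto X$ is injective, so $H(P)=(r+s)h(\theta)$.

Changing a one to a zero in a support point either removes a one from $Y$ and keeps $U$, or produces the zero vector. The zero vector corresponds to $(U,Y)=(0,0)$. In both cases the probability grows by a factor of at least $(1-\theta)/\theta>1$. So $P$ is strictly monotone.

**Part 1.** The first tree scans the groups and flags in a fixed order until it finds a one. If the one lies in $W_v$, the tree reads the rest of $W_v$ and XORs $(v,W_v)$ into the header and buffer. If it is $f_v$, the tree XORs $v$ into the header. If there is no one, the tree does nothing.

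The second tree reads the header $u$ and the buffer $y$. It XORs $y$ into $W_u$, and it flips $f_u$ if $y=0$ and $u\ne0$.

The output is $(U,Y,0,\dots,0)$, which has independent entries. The trees have at most $d2^s+1$ and $2^{r+s}$ leaves, respectively. Both numbers are $O(d^{c+1})$.

**Part 2.** Each bit of $W_v$ equals one with probability $\theta\Pr[U=v]$. Since $h(p)\ge p\log(1/p)$,

$$L(P)\ge s\theta\sum_v\Pr[U=v]\log\frac1{\Pr[U=v]}=s\theta\,r\,h(\theta)=\frac{\theta c}{c+1}\,r\,H(P).$$

This gives the claim for large $d$.

**Part 3.** There are at most $d^{c+1}$ support points, each of mass at least $3^{-(r+s)}\ge d^{-2(c+1)}$. Put $\kappa=\frac{1-2\theta}\theta d^{-2(c+1)}$. Every support point has mass at least $\kappa$, and changing a one to a zero increases its mass by at least $\kappa$.

By Hoeffding's inequality, all empirical masses are within $\kappa/3$ of the true masses, except with probability at most $2d^{c+1}e^{-2n\kappa^2/9}$. This is at most $e^{-d}$ for $n\ge d^{4c+6}$ and large $d$.

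Outside that event, the empirical distribution is strictly monotone and has the same support as $P$. By Lemma 2, the learned flow agrees with an independent permutation on this support. Its population NLL is therefore at least $L(P)$. Take $C=4c+6$. ∎

## D Proof of Theorem 4(a)

### D.1 Stationary Distributions Are Sorted

Write $P(u,z)$ for the mass at $x_B=u$, $x_{-B}=z$. Part (i) below adapts the exchange argument of Painsky et al. (2016, Theorem 2).

**Lemma 3.**

*(i) Let $P$ be $b$-stationary, let $|B|\le b$, and let $Q_B$ be the product of the marginals of $P$ on $B$. If $Q_B(u)\ge Q_B(u')$, then $P(u,z)\ge P(u',z)$ for all $z$.*

*(ii) Suppose that, for each $B$ with $|B|\le b$, we have $L(X_B)=\mathrm{OPT}(X_B)$ and some ordering of $[k]^B$ makes every $P(\cdot,z)$ nonincreasing. Then $P$ is $b$-stationary.*

*Proof.* (i) Suppose $P(u,z)<P(u',z)$. Then $Q_B(u')>0$. Exchanging these two points is a $b$-move, and it does not increase the cross-entropy of the block against $Q_B$. It changes a marginal, so the new sum of marginal entropies on $B$ is strictly below that cross-entropy. This contradicts stationarity.

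(ii) Let $Z$ be the result of a move on $B$, and let $Q'$ be the product of its marginals on $B$. Let $\pi$ map the given ordering to an ordering by nonincreasing $Q'$. The rearrangement inequality, applied for each $z$, gives

$$L(Z_B)=\mathbb E[-\log Q'(Z_B)]\ge\mathbb E[-\log Q'(\pi(X_B))]\ge\mathrm{OPT}(X_B)=L(X_B).$$

The other marginals are unchanged. ∎

### D.2 A Random Coding Lemma

The next lemma builds a permutation whose output has approximately prescribed marginals, provided these have enough entropy to encode the input.

**Lemma 4.** *Let $V$ be a random element of $[k]^M$, and let $w:[k]^M\to\mathbb R$ satisfy $\sum_u2^{-w(u)}\le1$. For each $u$, let $\nu_{u,1},\dots,\nu_{u,M}$ be distributions on $[k]$. Put*

$$\Delta(u)=\Big(w(u)-\sum_lH(\nu_{u,l})\Big)^+,\qquad\delta=\mathbb E\,\Delta(V)/M.$$

*There is a random permutation $\Gamma$ of $[k]^M$, independent of $V$, such that*

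$$\frac1M\sum_l\mathrm{TV}\big(\mathrm{Law}(\Gamma(V)_l),\ \mathbb E\,\nu_{V,l}\big)\le\sqrt{\delta+M^{-1/3}}+O_k(M^{-1/3}).$$

*Proof.* We first raise the entropy of the targets. Let $\mu=M^{2/3}$ and $K_u=M\log k-\sum_lH(\nu_{u,l})$. Let $\eta_u=\min\{1,(\Delta(u)+\mu)/K_u\}$, with $\eta_u=1$ if $K_u=0$. Define

$$\nu'_{u,l}=(1-\eta_u)\nu_{u,l}+\eta_u\mathrm{Unif}[k],\qquad\nu'_u=\textstyle\bigotimes_l\nu'_{u,l}.$$

By concavity of entropy,

$$H(\nu'_u)\ge\sum_lH(\nu_{u,l})+\eta_uK_u\ge\min\{M\log k,\ w(u)+\mu\}.\tag{5}$$

By Pinsker's inequality and Cauchy–Schwarz,

$$\frac1M\sum_l\mathrm{TV}(\nu_{u,l},\nu'_{u,l})\le\eta_u\sqrt{K_u/M}\le\sqrt{(\Delta(u)+\mu)/M}.\tag{6}$$

Call $u$ *light* if $w(u)+\mu\le M\log k$. Process the light points in increasing order of $w$. For each, draw an independent $\xi\sim\nu'_u$. Set $\Gamma(u)=\xi$ if $\xi$ is unused, and otherwise take any unused point.

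At most $2^{w(u)}$ points have been used before this step, because $\sum2^{-w}\le1$. So the probability that $\xi$ is used is at most

$$\Pr\big[-\log\nu'_u(\xi)<w(u)+\mu/2\big]+2^{-\mu/2}.$$

The variable $-\log\nu'_u(\xi)$ has variance $O_k(M)$ and, by (5), mean at least $w(u)+\mu$. Chebyshev's inequality bounds the display by $O_k(M^{-1/3})$.

Assign the remaining points to the unused points by a uniformly random bijection. For these $u$, (5) shows that $\nu'_u$ is uniform. There are at most $k^M2^{-\mu}$ light points, so the law of $\Gamma(u)$ is within $2^{-\mu}$ of uniform.

For every $u$, the law of $\Gamma(u)$ is thus within $O_k(M^{-1/3})$ of $\nu'_u$. Combine this with (6) and average over $V$, using convexity of TV and concavity of the square root. ∎

### D.3 From Local to Global Optimality

Since $L(P)\le d\log k$, we may assume that $b$ is large in terms of $k$. Put $g=\lfloor b^{1/3}\rfloor$ and $M=g^3\le b$. Divide the first $d'=g\lfloor d/g\rfloor$ features into groups $I_1,I_2,\dots$ of size $g$. There are at least $g^2$ groups.

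**Step 1: ranks.** Order $[k]^{I_i}$ by nonincreasing $Q_{I_i}$, and let $R_i(x)\in\{1,\dots,k^g\}$ be the position of $x_{I_i}$. By Lemma 3(i), lowering any $R_i$ does not decrease $P$. Therefore

$$\#\{y:P(y)\ge P(x)\}\ge\prod_iR_i(x).$$

Let $\pi$ attain $\mathrm{OPT}(P)$, and let $p^*_j$ be the law of $\pi(X)_j$. Given $X$, draw $\tau$ uniformly from $(0,P(X))$. Conditionally on $\tau=t$, the point $X$ is uniform on $A_t=\{y:P(y)>t\}$. Let $\beta_{t,j}$ be the conditional law of $\pi(X)_j$. Then

$$\mathbb E\,\beta_{\tau,j}=p_j^*,\qquad\sum_{j=1}^dH(\beta_{\tau,j})\ge\log|A_\tau|\ge\sum_i\log R_i(X).\tag{7}$$

**Step 2: a smaller copy of the problem.** Choose a uniformly random set $S$ of $g^2$ groups, and let $B$ be their union, so $|B|=M$. Choose $j_1,\dots,j_M$ independently and uniformly from $\{1,\dots,d\}$. These choices are independent of each other and of $(X,\tau)$. For each outcome, apply Lemma 4 with

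$$V=X_B,\qquad w(u)=\sum_{i\in S}\log R_i(u)+g^2\log(1+g\ln k),\qquad\nu_{u,l}=\mathbb E[\beta_{\tau,j_l}\mid X_B=u].$$

Take $\nu_{u,l}$ uniform if $\Pr[X_B=u]=0$. The condition on $w$ holds because $\sum_{R\le k^g}1/R\le1+g\ln k$. By (7), $\mathbb E\,\nu_{V,l}=p^*_{j_l}$.

By concavity of entropy and convexity of the positive part, averaging also over $S$ and the $j_l$,

$$M\,\mathbb E\delta\le g^2\log(1+g\ln k)+\mathbb E\Big(\sum_{i\in S}\log R_i(X)-\sum_lH(\beta_{\tau,j_l})\Big)^+.$$

Condition on $(X,\tau)$ and put $\Sigma=\sum_i\log R_i(X)\le d'\log k$.

- The first sum samples $g^2$ terms from $[0,g\log k]$ without replacement. It has mean $M\Sigma/d'$ and standard deviation at most $g^2\log k$.
- The second sum has mean at least $M\Sigma/d$ by (7), and standard deviation at most $\sqrt M\log k$.

The first mean exceeds the second by at most $M(d-d')(\log k)/d\le g\log k$. Hence $\mathbb E\delta=O_k((\log g)/g)$. The average TV error in Lemma 4 therefore has expectation $O_k(\sqrt{(\log g)/g})$.

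**Step 3: comparison.** Every realization of $\Gamma$ is a $b$-move. Stationarity and concavity of entropy give

$$L(X_B)\le\sum_lH\big(\mathrm{Law}(\Gamma(V)_l)\big),$$

where the laws include the randomness of $\Gamma$. Apply (2), average over $S$ and the $j_l$, and use concavity of $\omega$. This yields

$$\frac M{d'}\sum_{j\le d'}H(X_j)\le\frac Md\,\mathrm{OPT}(P)+M\cdot O_k\big(g^{-1/2}\log^{3/2}g\big).$$

Multiply by $d'/M$. The remaining $d-d'$ features contribute at most $g\log k\le d\,g^{-2}\log k$. Since $g=\lfloor b^{1/3}\rfloor$, part (a) follows. ∎

## E Proof of Theorem 4(b)

Put $\theta=1/(100b^4)$, $\epsilon=1/(4b)$ and $\theta_+=(1+\epsilon)\theta$. Define $\theta_-<\theta$ by

$$h(\theta_+)+h(\theta_-)=2h(\theta).$$

Concavity of $h$ gives $\theta_-\ge(1-\epsilon)\theta$.

Let $Q^0$ have independent Bernoulli$(\theta)$ entries. Let $Q^1$ have independent entries with parameter $\theta_+$ on the first half of the features and $\theta_-$ on the second half. Set $P=\frac12(Q^0+Q^1)$. Its marginal parameters are $p_\pm=(\theta+\theta_\pm)/2$.

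**The gap.** Both components have entropy $dh(\theta)$. By the law of large numbers, some set of size $2^{dh(\theta)+o(d)}$ has $P$-mass $1-o(1)$. Map it into a subcube of dimension $dh(\theta)+o(d)$. Every coordinate fixed by this subcube then has entropy $o(1)$, uniformly, so $\mathrm{OPT}(P)\le dh(\theta)+o(d)$.

On $[\theta,\theta_+]$ we have $|h''|\ge1/\theta$. Hence $h(p_+)\ge\frac12(h(\theta)+h(\theta_+))+\epsilon^2\theta/8$. Together with concavity at $p_-$, this gives

$$L(P)=\frac d2\big(h(p_+)+h(p_-)\big)\ge dh(\theta)+\frac{\epsilon^2\theta d}{16}=dh(\theta)+\frac d{25600\,b^6}.$$

It remains to check the two conditions of Lemma 3(ii). Fix $B$ with $|B|\le b$.

**A common ordering.** For $u\in\{0,1\}^B$, let $|u|$ be its number of ones and $u_+$ its number of ones in the first half of the features. Group the points into classes by $(|u|,u_+)$. Order the classes by increasing $|u|$ and then by decreasing $u_+$.

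Let $\lambda(p)=\ln\frac p{1-p}$. On $[\theta/2,2\theta]$ we have $\lambda<-6$ and $0<\lambda'\le3/\theta$. Consider an independent law $Q$ on $B$ whose parameters on the two halves satisfy $(1-\epsilon)\theta\le a_-\le a_+\le(1+\epsilon)\theta$. Then

$$\ln\frac{Q(u)}{Q(0)}=|u|\,\lambda(a_-)+u_+\big(\lambda(a_+)-\lambda(a_-)\big).\tag{8}$$

The last term lies in $[0,6\epsilon b]=[0,\frac32]$. So $Q$ is constant on classes and nonincreasing along their order. This applies to $Q^0_B$ and $Q^1_B$. It therefore applies to every $P(\cdot,z)$, which is a nonnegative combination of them, and to the law of $X_B$.

For $a_\pm=p_\pm$, the values of (8) on distinct classes differ by at least

$$\min\{4,\ \lambda(p_+)-\lambda(p_-)\}\ge\ln(1+\epsilon/2)\ge\frac1{12b}.\tag{9}$$

**Optimality of the block marginal.** Let $Y=X_B$, and let $Z=\pi(Y)$ attain $\mathrm{OPT}(Y)$. After flipping coordinates, assume $q_j=\Pr[Z_j=1]\le\frac12$. Let $Q'$ be the product of these marginals. By Lemma 3(i), the law of $Z$ is nonincreasing along any ordering by nonincreasing $Q'$. In particular its largest mass is at $0$.

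Since $\Pr[Y\ne0]\le2b\theta<\frac12$, it follows that $\pi(0)=0$ and $\sum_jq_j\le2b^2\theta$. Thus

$$Q'(|z|\ge2)\le\tfrac12(2b^2\theta)^2=\theta/50.$$

Each unit vector has mass at least $\theta/2$ under $Y$. Suppose $\pi$ sends one of them to a point with at least two ones. Then $\alpha=\Pr[|Z|\ge2]\ge\theta/2$. Data processing gives, in nats,

$$\mathrm{KL}(Z\,\|\,Q')\ge\alpha\ln25+(1-\alpha)\ln(1-\alpha)\ge\alpha(\ln25-1)>\theta.$$

On the other hand, optimality of $Z$, convexity of KL and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(Z\,\|\,Q')\le\mathrm{KL}(Y\,\|\,Q^0_B)\le\tfrac12\mathrm{KL}(Q^1_B\,\|\,Q^0_B)\le b\epsilon^2\theta<\theta.$$

This is a contradiction, so $\pi$ permutes the unit vectors. After reordering the coordinates of $Z$, we may assume that it fixes each of them. Then

$$\big|q_j-\Pr[Y_j=1]\big|\le\Pr[|Y|\ge2]\le b^2\theta^2.$$

Consequently $\ln(Q'(u)/Q'(0))$ differs from (8), taken with $a_\pm=p_\pm$, by at most $3b^3\theta=3/(100b)$. This is less than half the gap in (9). Any ordering by nonincreasing $Q'$ therefore refines the ordering of the classes.

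The laws of $Y$ and $Z$ are both nonincreasing along such an ordering, and they have the same multiset of masses. So they are equal, and $L(Y)=\mathrm{OPT}(Y)$. By Lemma 3(ii), $P$ is $b$-stationary. ∎
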